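# How Far Ahead Must a Cloud Broker See? Profit Guarantees under Quantized Billing Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud broker pays for each virtual machine (VM) for a whole billing cycle of $\tau$ slots and resells it slot by slot. The known competitive ratios for this problem concern a loss function and do not guarantee any profit. We ask what fraction of the optimal *profit* can be guaranteed with exact predictions of the next $w$ slots. We allow randomization and take the worst case over concave revenue curves that may vary between slots. The best fraction is zero if $w<\tau-1$. It is exactly $(w+2-\tau)/(w+1)$ whenever $w+2-\tau$ is a positive divisor of $\tau-1$. As $w/\tau\to\infty$, it is $1-(1+o(1))(\tau-1)/(2w)$. Thus planning in randomly shifted blocks is optimal at those short windows, but asymptotically gives up twice as much as necessary at long ones. A deterministic broker that buys whole VMs can guarantee a positive fraction if and only if $w\ge 2\tau-2$.

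## I. INTRODUCTION

### A. Overview

Under Quantized Billing Cycles (QBC), a VM is charged for a full cycle however briefly it is used. A cloud broker takes this risk away from users by paying per cycle and charging per slot. Saha and Pasumarthy [1] proposed that the broker manage the risk through dynamic pricing. When demand rises, it can either buy VMs or raise its price until demand fits the VMs it already holds.

### B. Loss, Profit and the Prediction Window

To apply ski-rental methods, [1] replaces profit by *loss*, the sum of forgone revenue and VM bills. For a prediction window $w<\tau$, it states a competitive ratio for loss that is at most 2 and improves as $w$ approaches $\tau$.

Profit and loss have the same optimizers, but their competitive ratios behave differently. When margins are thin, the optimal loss is far larger than the optimal profit, so a small relative error in loss can erase all earnings. We therefore ask:

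*How long must the prediction window be for the broker to be guaranteed a given share of the optimal profit?*

### C. Existing literature and our contribution

Rent-or-buy problems with expiring purchases include the Bahncard problem [2] and instance reservation [3]. Predictions are studied in [1], [3], [4]. For problems with switching costs, averaging or randomizing over shifted planning horizons gives ratio $1+O(1/w)$ under suitable growth conditions [5], [6]. All these guarantees are for cost and do not transfer to profit.

The closest maximization problem is online selection of weighted intervals of equal length. With preemption, the optimal deterministic ratio is 4 [7], and a random choice between odd and even periods achieves 2 [8]. Deterministic algorithms with lookahead of up to two interval lengths are studied in [9]. There each interval has a fixed weight and overlaps are forbidden. Here any number of VMs may overlap, and each affects the revenue of the others.

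To the best of our knowledge, the profit ratio under QBC has not been studied. For concave revenue and exact predictions, we make three contributions.

1. We find the window at which a positive guarantee first becomes possible, and the exact optimal guarantee at a family of short windows (Proposition 1 and Theorem 1). The algorithm is an application of shifting [10], as in [5], [6], [8]. The main point is that it cannot be improved at these windows.
2. We determine the optimal shortfall for long windows, including its leading constant, uniformly in $\tau$ (Theorem 2). This is our main result. The constant is half of what shifting gives.
3. We show that a deterministic broker buying whole VMs needs exactly twice the window to obtain a positive guarantee (Theorem 3).

## II. Problem Formulation

### A. Motivating Example

We borrow the numbers of [1]. A VM costs \$0.132 and lasts 6 slots. Suppose that users pay up to \$0.03 per slot and that $w=4$.

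*Case 1.* One VM is demanded in slots 1 to 4. Every purchase loses money.

*Case 2.* One VM is also demanded in slot 6. Buying in slot 1 earns \$0.018, and buying later loses money.

The two cases look identical in slot 1. In Case 2, the break-even rule of [1] buys in slot 2. Its loss is \$0.162, only 1.23 times the optimum, but its profit is −\$0.012.

### B. Quantitative Modeling

Let $\tau\ge2$ and write $D=\tau-1$. A VM bought in slot $i$ costs 1 and is active in slots $i,\dots,i+D$. A *schedule* is a finitely supported sequence of real purchases $v_i\ge0$, with $v_i=0$ for $i\le0$. As in [1], VMs are divisible unless stated otherwise.

Let $r_t(x)$ be the revenue in slot $t$ when the broker holds $x$ VMs and sets its price accordingly. The capacity and profit of a schedule are

$$x_t(v)=\sum_{i=t-D}^{t}v_i,\qquad P(v)=\sum_t r_t(x_t(v))-\sum_i v_i .$$

Let $OPT=\max_vP(v)$. Let $OPT(I)$ be the maximum when purchases are allowed only in a set $I$ of slots.

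An algorithm with window $w$ chooses $v_t$ knowing $r_1,\dots,r_{t+w}$. It *guarantees* $\rho$ if $\mathbb E P\ge\rho\cdot OPT$ on every input fixed in advance.

### C. Properties and Assumptions

Only finitely many curves $r_t$ are nonzero, and each has the following properties.

1. It is continuous, nondecreasing and bounded, with $r_t(0)=0$.
2. The revenue per VM, $r_t(x)/x$, is nonincreasing.

These hold for every demand function of [1] that earns nothing from zero VMs. An input is *regular* if all its curves are concave.

Let $\rho(\tau,w)$ be the supremum of the guarantees of randomized algorithms on regular inputs. On these inputs, buying the expected quantities is a deterministic algorithm that does at least as well, by Jensen's inequality.

In [1], all curves come from one demand function with a common nominal price. We let them vary freely, so $\rho$ is a worst case over curves. The impossibility proofs for the three theorems use only *unit demands*, $r_t(x)=p_t\min(x,1)$ with $1/\tau\le p_t<1$, and empty slots.

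A purchase larger than $\bar v_i=\sum_{t=i}^{i+D}\sup r_t$ can be deleted with a gain. Hence optimal schedules exist by compactness.

## III. Online Optimization Problem

### A. The Threshold

Below a full cycle of visibility, even one fixed revenue curve rules out a guarantee.

**Proposition 1:** Let $r$ be a concave curve whose slope $p$ at zero satisfies $1/\tau<p<1$ and $1/p\notin\mathbb Z$. If $w<D$, no algorithm has a positive guarantee on inputs with all $r_t\in\{0,r\}$. In particular, $\rho(\tau,w)=0$.

**Proof:** Let $m=\lfloor1/p\rfloor$, so $1\le m\le D$ and $mp<1<(m+1)p$. The first input has the curve $r$ in slots $1,\dots,m$. The second also has it in slot $\tau$.

Since $r(x)\le px$, the first input gives $P\le-(1-mp)v_1$. Any guarantee therefore forces $v_1=0$ almost surely. This holds on both inputs, since they look the same in slot 1.

On the second input, each later purchase meets at most $m$ slots with demand, so $P\le0$. A small purchase in slot 1 has positive profit. ∎

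### B. Online Algorithms

From now on $w\ge D$. Put

$$\ell=w+1-D,\qquad \theta=\frac{\ell}{w+1}=1-\frac{D}{w+1}.$$

> **Algorithm 1: Shifted blocks**
>
> 1. Divide the integers into blocks of $w+1$ slots, with a uniformly random offset.
> 2. At the start of each block (or in slot 1), let $I$ be the block's first $\ell$ slots.
> 3. Follow a schedule attaining $OPT(I)$, and buy nothing else in the block.

Every VM expires within its own block, so the required curves are visible.

**Theorem 1:** For $w\ge\tau-1$, Algorithm 1 guarantees $\theta$ on all inputs, regular or not. Moreover,

$$\theta\le\rho(\tau,w)\le\frac1{\lfloor1/\theta\rfloor}.$$

**Proof:** See Appendix A.

**Corollary 1:** If $w+2-\tau$ is a positive divisor of $\tau-1$, then

$$\rho(\tau,w)=\frac{w+2-\tau}{w+1}.$$

In particular, $\rho(\tau,\tau-1)=1/\tau$ and $\rho(\tau,2\tau-3)=1/2$.

**Proof:** In these cases $1/\theta=1+D/\ell$ is an integer. ∎

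Algorithm 1 earns exactly $\theta\cdot OPT$ on the second input of Proposition 1. It gives up every VM that would cross a block boundary. The next algorithm allows such VMs and hedges over their purchase times.

For an input $r=(r_t)$ and an initial segment $a$ of purchases, let $G_r(a)$ be the largest profit of a schedule beginning with $a$.

> **Algorithm 2: Minimax blocks, with integer parameter $K\ge1$**
>
> 1. Divide the integers into blocks of $M=w-K-6D\ge1$ slots, with a uniformly random offset.
> 2. At the start of the block ending at $e$ (or in slot 1), let $a^-$ be the purchases already made. Let $\mathcal R$ be the set of regular inputs that agree with the true input through slot $e+K+6D-1$. This slot is visible.
> 3. Extend $a^-$ through slot $e$, with $0\le a_i\le\bar v_i$, so as to minimize
> $$\sup_{r\in\mathcal R}\,[G_r(a^-)-G_r(a)].$$

**Theorem 2:** For all $\tau\ge2$ and $w\ge\tau-1$, the optimal guarantee on regular inputs satisfies

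$$\frac{\tau-1}{2w+\tau-1}\;\le\;1-\rho(\tau,w)\;\le\;\frac{\tau-1}{2w}\left(1+12\Big(\frac{\tau-1}{w}\Big)^{1/3}\right).$$

**Proof:** See Appendix B.

The factor $1/2$ comes from an exchange. Two schedules can swap their futures at a boundary while only *one* of them gives up its crossing VMs. A minimax argument turns this saving for pairs into a guarantee for a single online schedule.

### C. Whole VMs

**Proposition 2:** Suppose every curve is linear between consecutive integers. Then any algorithm can be replaced by a randomized one that buys whole VMs, with the same window and expected profit.

**Proof:** We use standard systematic rounding. Let $V_t=\sum_{i\le t}v_i$, draw $U$ uniformly from $[0,1)$, and buy $\lfloor V_t+U\rfloor-\lfloor V_{t-1}+U\rfloor$ VMs in slot $t$. Expected purchases are unchanged. The new capacity $\lfloor V_t+U\rfloor-\lfloor V_{t-\tau}+U\rfloor$ lies in $\{\lfloor x_t\rfloor,\lceil x_t\rceil\}$ and has mean $x_t$. ∎

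Interpolating a concave curve between integers preserves concavity. So on regular inputs, the bounds of Theorems 1 and 2 also hold for randomized whole-VM algorithms, compared with the best whole-VM schedule. Let $\rho_{\rm det}(\tau,w)$ be the corresponding optimal guarantee without randomization.

**Theorem 3:** We have $\rho_{\rm det}(\tau,w)=0$ for $w<2\tau-2$. For $w\ge2\tau-2$,

$$\frac1{4\tau-2}\le\rho_{\rm det}(\tau,w)\le1-\frac{\tau-1}{w+\tau-1}.$$

**Proof:** See Appendix C.

## IV. Numerical Results

The simulations of [1] use five-minute slots and hourly billing, so $\tau=12$. The table evaluates our bounds in that setting.

| Window $w$ | Share that can be guaranteed | Upper bound on any guarantee |
|---|---|---|
| 0 to 10 | 0 | 0 |
| 11 | 1/12 | 1/12 |
| 12 | 2/13 | 1/6 |
| 15 | 5/16 | 1/3 |
| 21 | 1/2 | 1/2 |
| 47 | 37/48 | 94/105 |
| 287 | 277/288 | 574/585 |

Among the windows $w<\tau$ allowed in [1], only the longest gives a positive guarantee. Guaranteeing half of the optimal profit with Algorithm 1 takes almost two hours of visibility.

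## V. Discussion and Extensions

Worst-case profit guarantees begin at the window where the loss analysis of [1] ends. Shifted blocks are optimal there, but asymptotically forfeit twice as much as necessary for long windows. Three questions remain.

1. The exact value of $\rho$ at the other windows is open. For $\tau-1\le w\le2\tau-3$, our bounds differ by a factor of less than $3/2$.
2. Algorithm 2 settles the asymptotic constant, but we give no efficient implementation. Its stated bound improves on Algorithm 1 only when $w$ exceeds about $1728(\tau-1)$. A practical algorithm with the same constant would be useful.
3. We do not know whether the constant $1/2$ holds without concavity, or whether the upper bound in Theorem 3 is asymptotically attained.

## APPENDIX

### A. Proof of Theorem 1

We first distribute the profit of a schedule among its purchases. Let $\gamma_t(v)=r_t(x_t(v))/x_t(v)$, with value 0 when $x_t(v)=0$. Define

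$$m_i(v)=v_i\Big(\sum_{t=i}^{i+D}\gamma_t(v)-1\Big),\qquad\text{so that}\qquad P(v)=\sum_im_i(v).$$

Write $z^+=\max(z,0)$.

**Lemma 1:**

(a) For every schedule $v$ and set $I$, $\sum_{i\in I}m_i(v)^+\le OPT(I)$.

(b) For every finite integer interval $I$, $\sum_{e\in\mathbb Z}OPT(I+e)\le(|I|+D)\,OPT$.

**Proof:** (a) Keep only the purchases in $I$ with $m_i(v)>0$. Capacities do not rise, so by Property 2 each remaining VM earns at least $\gamma_t(v)$ in each of its slots.

(b) Purchases more than $D$ slots apart are never active together, so their profits add. The translates with $e$ in one residue class modulo $|I|+D$ therefore contribute at most $OPT$. ∎

*The guarantee.* Let $v^*$ be optimal. Each slot lies in one of the sets $I$ of Algorithm 1 with probability $\theta$. Profits of different blocks add, so Lemma 1(a) gives

$$\mathbb EP\ge\theta\sum_im_i(v^*)^+\ge\theta\cdot OPT.$$

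*The upper bound.* Since $\lfloor1/\theta\rfloor=1+\lfloor D/\ell\rfloor$, it suffices to prove $\rho\le1/(n+1)$ for each integer $n\ge1$ with $n\ell\le D$. We use rapidly growing rewards, a familiar device in interval scheduling [7].

Choose $1=t_0<\dots<t_n=\tau$ with gaps at least $\ell$, and put $t_{n+k}=t_k+D$ for $1\le k\le n$. Any $n+1$ consecutive members of this sequence span exactly one billing cycle. Let $p=1/(n+1)$ and $0<\varepsilon<p$. Put $\mu_{-1}=0$ and $\mu_k=\varepsilon^{n+1-k}$ for $0\le k\le n$.

For $0\le j\le n$, input $j$ has unit demands in slots $t_0,\dots,t_{n+j}$ only. The price is $p$ before slot $t_n$ and $p+\mu_k-\mu_{k-1}$ in slot $t_{n+k}$.

A VM bought at $t_k$ with $k\le j$ meets prices summing to $1+\mu_k$. Hence $OPT\ge\mu_j$. Any other VM meets prices summing to at most $np+\varepsilon<1$. The purchases $z_k=v_{t_k}$ are all active in slot $\tau$, where only one unit can be sold. Therefore

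$$P\le\sum_{k\le j}\mu_kz_k-p\Big(\sum_{k\le j}z_k-1\Big)^+.\tag{1}$$

For $k<n$ we have $t_k+w<t_{k+1}+D=t_{n+k+1}$. Thus $q_k=\mathbb Ez_k$ is the same on all inputs $j\ge k$. Put $Q=\sum_kq_k$, and suppose the algorithm guarantees $\rho>0$.

On input $n$, (1) gives $0\le\varepsilon Q-p(Q-1)$, so $Q\le p/(p-\varepsilon)$. On input $j$, dividing (1) by $\mu_j$ gives $\rho\le q_j+\varepsilon Q$. Summing over $j$,

$$(n+1)\rho\le\big(1+(n+1)\varepsilon\big)\frac{p}{p-\varepsilon}.$$

Letting $\varepsilon\to0$ proves Theorem 1. ∎

### B. Proof of Theorem 2

*The left inequality.* Put $u=1/(w+\tau)$ and draw $H$ uniformly from $\{w,\dots,w+D\}$. Slots $1,\dots,D$ have unit demand at price $1/\tau$. The next $H$ slots, called *high*, have unit demand at price $(1+u)/\tau$. There is no further demand.

By Proposition 2, and after fixing the algorithm's coins, we may consider a deterministic whole-VM algorithm. Each VM costs $1/\tau$ per active slot. Hence

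$$\tau P=u\cdot(\text{high slots served})-(\text{idle VM-slots}).$$

Tiling backwards from the last high slot gives $OPT=uH/\tau$. A schedule with an idle VM-slot has $P\le0$, since $uH<1$.

The purchases in slots $1,\dots,D$ do not depend on $H$. If exactly one VM is bought there, let $b$ be its purchase slot. Otherwise let $b=0$.

A schedule with no idle VM-slot buys at most one VM in these slots. That VM serves $b$ high slots, and each later VM serves $\tau$. So the number served is congruent to $b$ modulo $\tau$, and

$$P\le\frac u\tau\big(H-((H-b)\bmod\tau)\big).\tag{2}$$

The right side is nonnegative, so (2) also holds when there are idle VM-slots. The residue has mean $D/2$. Thus $\mathbb EP\le uw/\tau$, while $\mathbb E\,OPT=u(w+D/2)/\tau$. This proves the left inequality.

*The right inequality.* We need three lemmas. Let $X_s=\{s-D+1,\dots,s\}$ be the purchase slots of VMs active in both $s$ and $s+1$, and put

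$$c_s(v)=\sum_{i\in X_s}m_i(v)^+.$$

A pair of schedules $(C,C')$ is a *splice of $(A,B)$ at $s$* if:

- $(C_i,C'_i)=(A_i,B_i)$ for $i\le s-D$, and $(C_i,C'_i)=(B_i,A_i)$ for $i>s$;
- $x_t(C)\le x_t(A)$ and $x_t(C')\le x_t(B)$ for $t\le s$;
- $x_t(C)\le x_t(B)$ and $x_t(C')\le x_t(A)$ for $t>s$.

The capacity inequalities are automatically equalities for $t\notin(s-D,s+D]$. The *crude* splice buys nothing in $X_s$, so it drops these purchases from both $A$ and $B$.

**Lemma 2:** For all $A,B,s$, there is a splice at $s$ in which $C+C'$ equals $A+B$ less the purchases in $X_s$ of just one of $A$ and $B$.

**Proof:** For $s-D\le j\le s$, let $\alpha_j$ and $\beta_j$ be the amounts bought by $A$ and $B$ in $(s-D,j]$. By symmetry, assume $\alpha_s\ge\beta_s$. Put

$$\kappa=\max_j(\beta_j-\alpha_j)\in[0,\beta_s].$$

Drop the purchases of $A$ in $X_s$. Of those of $B$, give the earliest $\kappa$ units to $C'$ and the rest to $C$. The two comparisons with $x_t(B)$ are immediate.

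For $s-D<t\le s$,

$$x_t(C)-x_t(A)=(\beta_t-\kappa)^+-\alpha_t\le0.$$

For $s<t\le s+D$, put $j=t-\tau$. Then

$$x_t(C')-x_t(A)=(\kappa-\beta_j)^+-(\alpha_s-\alpha_j).$$

Write $\kappa=\beta_k-\alpha_k$. If $k\le j$, then $\kappa\le\beta_j$. If $k>j$, then $\kappa\le\beta_s-\alpha_j\le\alpha_s-\alpha_j$. In both cases the difference is nonpositive. ∎

Lemma 2 controls capacities but not yet profit, because the missing capacity may have been sold at either schedule's price. Mixing in crude splices resolves this. Fix a block end $e\ge1$ and define

$$s_0=e+D,\qquad S=\{e+3D,\dots,e+3D+K-1\},\qquad s_1=e+5D+K-1,$$

$$J_e=\bigcup_{s\in S}X_s,\qquad Z_e=OPT(X_{s_0})+OPT(X_{s_1}).$$

**Lemma 3:** Let the input be regular, let $A,B$ be schedules, and let $\lambda\in[0,1]^S$. Put $W=2D+\sum_s\lambda_s$. There are schedules with $(C_i,C'_i)=(A_i,B_i)$ for $i\le e$ and $(C_i,C'_i)=(B_i,A_i)$ for $i>s_1$ such that

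$$W\,[P(A)+P(B)-P(C)-P(C')]\le\sum_{s\in S}\lambda_s\max\{c_s(A),c_s(B)\}+2DZ_e .$$

**Proof:** Let $(C,C')$ be the following weighted average. The splice of Lemma 2 at each $s\in S$ has weight $\lambda_s/W$. The crude splices at $s_0$ and $s_1$ each have weight $\eta=D/W\le1/2$.

Let $f_i^A$ and $f_i^B$ be the total weights of the splices that drop $A_i$ and $B_i$. Then

$$C_i+C'_i=(1-f_i^A)A_i+(1-f_i^B)B_i.$$

Fix a slot $t$, and let $x,x',y,y'$ be the capacities of $A,B,C,C'$ there. Define the dropped fractions $\varphi,\psi$ by

$$\varphi x=\sum_{i=t-D}^tf_i^AA_i,\qquad \psi x'=\sum_{i=t-D}^tf_i^BB_i,$$

taking a fraction to be 0 if its capacity is 0. We claim that

$$r_t(y)+r_t(y')\ge(1-\varphi)r_t(x)+(1-\psi)r_t(x').\tag{3}$$

*Case 1: $t\notin(s-D,s+D]$ for all $s\in S$.* Each splice satisfies (3) with its own dropped fractions. For a crude splice this follows from Property 2. The others have capacities $x,x'$ in some order and drop nothing active at $t$. Concavity gives (3) for the average.

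*Case 2: $t\in(s-D,s+D]$ for some $s\in S$.* Then $s_0+D<t\le s_1-D$, so the crude splices drop nothing active at $t$. Each purchase lies in at most $D$ sets $X_s$, so $\varphi,\psi\le\eta$.

By symmetry, assume $x\ge x'$. Splices before $t$ have total weight at least $\eta$, and so do splices at or after $t$. The capacity inequalities therefore give

$$y,y'\le(1-\eta)x+\eta x'\le Y,\qquad\text{where }Y=(1-\varphi)x+\varphi x'.$$

Also $y+y'=Y+Y'$, where $Y'=(1-\varphi-\psi)x'\ge0$. Thus $y$ and $y'$ lie in $[Y',Y]$. By concavity and $r_t(0)=0$,

$$\begin{aligned}r_t(y)+r_t(y')&\ge r_t(Y)+r_t(Y')\\&\ge(1-\varphi)r_t(x)+\varphi r_t(x')+(1-\varphi-\psi)r_t(x'),\end{aligned}$$

which is (3).

Sum (3) over $t$ and subtract the purchase costs. This gives

$$P(A)+P(B)-P(C)-P(C')\le\sum_i\big[f_i^Am_i(A)+f_i^Bm_i(B)\big].$$

The splice at $s\in S$ contributes at most $(\lambda_s/W)\max\{c_s(A),c_s(B)\}$ to the right side. By Lemma 1(a), the crude splices together contribute at most $2\eta Z_e$. ∎

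The maximum of two costs can be nearly twice their mean, which would cancel our saving. The next lemma prevents this. It uses the first-order condition for a quadratic form on a simplex, as in the argument of Motzkin and Straus [12].

**Lemma 4:** Let $\Delta$ be a finite symmetric matrix, let $|S|=K$, and let $Z\ge0$. Let $c_s(j)\ge0$ satisfy $\sum_{s\in S}c_s(j)\le F$ for every $j$. Suppose that for all $j,k$ and all $\lambda\in[0,1]^S$,

$$\Big(2D+\sum_s\lambda_s\Big)\Delta_{jk}\le\sum_s\lambda_s\max\{c_s(j),c_s(k)\}+Z.\tag{4}$$

Then for every probability vector $\pi$ and every $\delta\in(0,1]$,

$$\pi^{\mathsf T}\Delta\pi\le\frac{(1+\delta)F}{K}+\frac Z{\delta K}.$$

**Proof:** Take $\pi$ maximizing the quadratic form, with value $\nu$. The first-order condition gives $(\Delta\pi)_j=\nu$ whenever $\pi_j>0$.

For each $s$, choose $\lambda_s(j)\in[0,1]$ with $\sum_j\pi_j\lambda_s(j)=\delta$, filling the indices in increasing order of $c_s(j)$. Put $\bar c_s=\sum_j\pi_jc_s(j)$. Since the cheapest indices are filled first,

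$$\sum_j\pi_j\lambda_s(j)c_s(j)\le\delta\bar c_s.$$

If $\lambda_s(j)>0$ and $\lambda_s(k)<1$, then $c_s(j)\le c_s(k)$. So whenever $\lambda_s(j)>0$,

$$\max\{c_s(j),c_s(k)\}\le c_s(k)+\lambda_s(k)c_s(j).$$

Apply (4) with $\lambda=(\lambda_s(j))_s$, multiply by $\pi_j\pi_k$, and sum over $j,k$. We obtain

$$(2D+\delta K)\nu\le\sum_s(\delta+\delta^2)\bar c_s+Z\le\delta(1+\delta)F+Z.$$

The bound follows. ∎

*One block of Algorithm 2.* We show that for every $\delta\in(0,1]$, the minimum in Step 3 is at most

$$\Gamma_e=\frac{D}{2K}\Big[(1+\delta)\,OPT(J_e)+\frac{2Z_e}{\delta}\Big].$$

Each $G_r$ is continuous and concave, being the maximum of a continuous, jointly concave function over a fixed compact convex set of completions. The allowed extensions also form a compact convex set. So the minimum in Step 3 is attained. By the finite intersection property, it suffices to achieve $\Gamma_e$ against finitely many inputs $r^1,\dots,r^N\in\mathcal R$.

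Let $B^k$ be an optimal completion of $a^-$ for $r^k$, and let $b^k$ be its purchases through $e$. This is an allowed extension. Define

$$R_{jk}=G_{r^k}(a^-)-G_{r^k}(b^j),\qquad\Delta=R+R^{\mathsf T}.$$

Apply Lemma 3 on the true input to $(A,B)=(B^j,B^k)$, with any $\lambda$. The schedule $C$ extends $b^j$, and $C'$ extends $b^k$. Writing $P_k$ for profit on $r^k$,

$$\Delta_{jk}\le[P_k(B)-P_k(C)]+[P_j(A)-P_j(C')].$$

Within each bracket, the two schedules have equal capacities after slot $s_1+D=e+K+6D-1$. Through that slot, all inputs in $\mathcal R$ agree. Both brackets can therefore be evaluated on the true input.

Hence (4) holds with $c_s(j)=c_s(B^j)$ and $Z=2DZ_e$. By Lemma 1(a), we may take $F=D\cdot OPT(J_e)$. Lemma 4 gives

$$\pi^{\mathsf T}R\pi=\tfrac12\pi^{\mathsf T}\Delta\pi\le\Gamma_e\quad\text{for every probability vector }\pi.$$

We now answer the adversary's distribution with a copy of itself, as in the use of minimax duality with Thompson sampling [11]. By von Neumann's theorem, over probability vectors $\sigma$ and $\pi$,

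$$\min_\sigma\max_\pi\sigma^{\mathsf T}R\pi=\max_\pi\min_\sigma\sigma^{\mathsf T}R\pi\le\max_\pi\pi^{\mathsf T}R\pi\le\Gamma_e.$$

Take a minimizing $\sigma$ and set $a=\sum_j\sigma_jb^j$. Concavity gives $G_{r^k}(a^-)-G_{r^k}(a)\le\Gamma_e$ for every $k$, as required.

*Summing over blocks.* On the true input $r$, the quantities $G_r(a^-)-G_r(a)$ telescope to $OPT-P$. Each slot is a block end with probability $1/M$. Since $|J_e|=K+D-1$ and $|X_s|=D$, Lemma 1(b) gives

$$OPT-\mathbb EP\le\frac1M\sum_{e\ge1}\Gamma_e\le\frac D{2M}\Big[(1+\delta)\Big(1+\frac{2D}K\Big)+\frac{8D}{\delta K}\Big]OPT.$$

Set $\delta=(D/w)^{1/3}$. If $\delta\ge1/12$, the desired bound follows from Theorem 1. Otherwise take $K=\lceil\delta w\rceil$. Then $D/K\le\delta^2$, so the bracket is at most

$$(1+\delta)(1+2\delta^2)+8\delta\le1+9.2\delta.$$

Also $M\ge w(1-\delta-7\delta^3)\ge w(1-1.05\delta)>0$. Finally, $1+9.2\delta\le(1+12\delta)(1-1.05\delta)$ for $\delta<1/12$. This proves Theorem 2. ∎

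### C. Proof of Theorem 3

For $w<D$, apply the proof of Proposition 1 with $r(x)=\frac23\min(x,1)$. One whole VM is profitable on its second input.

For $D\le w<2D$ we have $\ell\le D$, so the construction in Appendix A applies with $n=1$. A positive guarantee on input 0 forces $z_0\ge1$. On input 1, (1) then gives

$$P\le\mu_0+(\varepsilon-\tfrac12)(z_0+z_1-1)\le\mu_0\le\varepsilon\cdot OPT.$$

Since $\varepsilon$ is arbitrary, $\rho_{\rm det}=0$.

Now let $w\ge2D$. For the upper bound, choose $H$ in (2) with $(H-b)\bmod\tau=D$. Then $P/OPT\le1-D/H\le1-D/(w+D)$.

For the guarantee, let $g_i$ be the best profit from buying whole VMs in slot $i$ alone. By Property 2, $m_i(v)\le g_i$ for every whole-VM schedule $v$. So the optimum is at most $\sum_ig_i$.

We simulate Woeginger's doubling rule [7] on these weights. Scan $i=1,2,\dots$. If there is no current candidate, $i$ becomes the candidate. Otherwise $i$ replaces the candidate $k$ if $g_i>2g_k$, and is rejected if not. A candidate $k$ that survives the scan of $k+D$ is confirmed and removed.

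The broker makes the purchase attaining $g_k$ in each confirmed slot $k$. This decision needs curves only through slot $k+2D$, which are visible. Confirmed slots are more than $D$ apart, so their profits add.

Each candidate rejects at most $D$ slots, each of at most twice its weight. Each chain of replaced candidates, including its confirmed last member, weighs at most twice that member. Therefore

$$\sum_ig_i\le2(2D+1)P=(4\tau-2)P.$$

This proves Theorem 3. ∎
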